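# First integrals and the number of experiments needed to identify polynomial ODE models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some functions of the parameters of an ODE model are identifiable from several experiments but not from one. This is known to require a rational first integral. We determine how many experiments a given number of first integrals can force. Consider polynomial models of degree at most $d\ge2$ with at most $n$ states and inputs, and with at most $k\ge1$ independent first integrals expressible through the parameters, inputs, outputs and their derivatives. For fixed $k$ and $n\ge 6k+8$, we prove that the worst-case number of generic experiments has order $n^{\min(k,d)+1}d^k$. The upper bound does not depend on the numbers of parameters and outputs. The lower bound comes from explicit models in which no nonconstant function of the parameters is identifiable before the last experiment. If $k=1$ or $d\ge n$, and $n$ is large enough, the same order is attained by observable models with exactly $k$ independent first integrals in total. For $k=1$, the worst case is asymptotic to $n^2d/2$ as $n$ and $d/n$ tend to infinity.

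**Keywords:** parameter identifiability, multiple experiments, first integrals, lower bounds, differential algebra

## 1. Introduction

This paper concerns the number of experiments needed for structural identification of an ODE model. All experiments share the parameters, and each has its own generic inputs and unknown generic initial conditions.

Ovchinnikov, Pillay, Pogudin and Scanlon [1, Theorem 19] proved that the coefficients of the input-output equations generate the field of functions identifiable from sufficiently many experiments. The following is known about how many are sufficient.

- The same theorem gives a bound in terms of the coranks of Wronskians built from the input-output equations.
- The same authors [2] later gave an algorithm that finds the number up to an error of one. They also proved that $\ell+1$ experiments suffice for $\ell$ parameters. In a related analytic setting, Sontag [4] had proved the bound $2\ell+1$.
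- Ovchinnikov, Pogudin and Thompson [3, Theorem 4.7] proved that one experiment suffices if the model has no rational first integrals.

Thus first integrals are what makes repetition necessary. They also appear as an obstacle in data-driven recovery of reaction networks [5]. However, the bounds above do not say what a few first integrals cost. A model of degree $d$ with $n$ states can have $n\binom{n+d}{d}$ parameters in its state equations alone. In contrast, the extremal models of [1, Example 30] that need $N$ experiments have at least $N-1$ independent first integrals. This suggests two questions.

- **(Q1)** How many experiments suffice for a model with $k$ first integrals, whatever the number of parameters?
- **(Q2)** With $k$ and the degree fixed, can the number of experiments grow with the number of states, and how fast?

We answer them as follows.

- Theorem 5 shows that, for fixed $k$, $O(n^{k+1}d^k)$ experiments suffice for polynomial models of degree $d$ with $n$ states. The same holds for rational models, with the degree measured over a common denominator. Only the first integrals expressible through the parameters, inputs, outputs and their derivatives have to be counted.
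- Theorem 8 shows that, with this count, the worst case for polynomial models with $n$ states and inputs has order exactly $n^{\min(k,d)+1}d^k$, for $k\ge1$ and $d\ge2$. For quadratic models, this is $n^2$ with one first integral and $n^3$ with two or more.
- Theorem 9 shows that, if $k=1$ or $d\ge n$, this order is attained by observable models with no further first integrals. In particular, a single conservation law can force $\lfloor n/4\rfloor^2$ experiments in a quadratic model.

For the upper bound, we linearize the problem, as in Jacobian tests of local identifiability [6]. The linearized constraints on the parameters depend only on first integrals, which is an infinitesimal counterpart of [1, Theorem 11]. This lets us place all initial conditions on one generic $k$-plane and interpolate there. We pass from local to global identifiability by a theorem from [2]. For the lower bounds, we use hidden states as masks, so that each experiment reveals just one value of a function of very high degree.

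Section 2 fixes the notation. Sections 3 and 4 state the main results, and Section 5 presents the extremal models. The proofs are in Appendix A. Appendix B discusses models without inputs and a case left open.

## 2. Basic notions and notation

### 2.1. Identifiability

A *model* is a system
$$
\Sigma:\qquad \bar x'=\bar f(\bar x,\bar\mu,\bar u),\qquad \bar y=\bar g(\bar x,\bar\mu,\bar u),
$$
where $\bar f,\bar g$ are rational functions over $\mathbb C$ in the states $\bar x$, the parameters $\bar\mu=(\mu_1,\dots,\mu_\ell)$ and the inputs $\bar u$.

**Notation 1.** Let $F=\mathbb C(\bar\mu)$. Let $\Omega=F(\bar x,\bar u,\bar u',\dots)$ be the rational function field with the derivation $\partial$, also written as a prime, given by $\Sigma$ and $\bar\mu'=0$. Angle brackets denote generation of a differential field, and $\operatorname{Const}$ denotes the subfield of constants. We set
$$
L=\mathbb C\langle\bar y,\bar u\rangle,\qquad K=L(\bar\mu),\qquad \operatorname{defect}(\Sigma)=\operatorname{trdeg}_L K .
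$$
The model $\Sigma_N$ consists of $N$ copies of $\Sigma$ with common parameters and separate states, inputs and outputs. Its fields are denoted by $\Omega_N$ and $L_N$, and $L_0=\mathbb C$.

**Definition 2** (see [1, 2]). A function $h\in F$ is *identifiable from $N$ experiments* if $h\in L_N$. The *number of experiments* $N(\Sigma)$ is the least $N\ge1$ such that every function identifiable from some number of experiments is identifiable from $N$ experiments.

The equivalence with the analytic definition is proved in [8, Proposition 3.4] and [3, Proposition 3.1]. We will use the following result.

**Theorem 3** ([2, Theorem 3.1]). *If $N\ge1$ and $\operatorname{defect}(\Sigma_N)=\operatorname{defect}(\Sigma_{N+1})$, then $N(\Sigma)\le N+1$.*

### 2.2. First integrals

**Definition 4.** A *first integral* is an element of $\operatorname{Const}(\Omega)$. It is *visible* if it belongs to $K$. We count first integrals up to algebraic dependence over $F$, so the number of visible ones is
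$$
k(\Sigma)=\operatorname{trdeg}_F\operatorname{Const}(K).
$$
The model is *observable* if $K=\Omega$.

The number $k(\Sigma)$ is at most the total number of first integrals, with equality for observable models.

## 3. Main result: An upper bound

**Theorem 5** (Upper bound). *Let $\Sigma$ have at most $n$ states, let $k(\Sigma)\le k$, and let $d\ge1$.*

*(a) If $\bar f,\bar g$ are polynomials of degree at most $d$ in $\bar x$ over $\mathbb C(\bar\mu,\bar u)$, then*
$$
N(\Sigma)\le 1+\sum_{j=0}^n\binom{d+j(d-1)+k}{k}.
$$

*(b) If $\bar f,\bar g$ are written over a common denominator, and this denominator and all numerators have degree at most $d$ in $\bar x$, then*
$$
N(\Sigma)\le 1+\sum_{j=0}^n\binom{2(j+1)d+k}{k}.
$$

*(c) If $\Sigma$ has at most $n$ states and inputs together, and $\bar f,\bar g$ are polynomials of total degree at most $d$ in $(\bar x,\bar u)$ over $F$, then, regardless of $k$,*
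$$
N(\Sigma)\le 1+(2n+1)\binom{n+d}{d}.
$$

**Remark 6** (Full observation). If $\bar y=\bar x$ in (a), the proof gives $N(\Sigma)\le1+\binom{d+k}{k}$. Any growth with $n$ is therefore caused by states that are not measured directly.

## 4. Main result: Matching lower bounds

**Definition 7.** Let $\mathcal P(n,d,k)$ be the class of models $\Sigma$ such that

- there are at most $n$ states and inputs together;
- $\bar f,\bar g$ are polynomials of total degree at most $d$ in $(\bar x,\bar u)$ over $F$;
- $k(\Sigma)\le k$.

Let $E(n,d,k)$ be the maximum of $N(\Sigma)$ over this class.

We say that $\Sigma$ has *threshold* $N$ if all its parameters belong to $L_N$ and no element of $F\setminus\mathbb C$ is algebraic over $L_{N-1}$. For such a model with at least one parameter, $N(\Sigma)=N$.

**Theorem 8** (The worst case). *Let $k\ge1$, $d\ge2$ and $n\ge6k+8$. Put $\kappa=\min(k,d)$ and $a=\min(d-1,\lfloor d/\kappa\rfloor)$. Then $\mathcal P(n,d,k)$ contains a model with threshold*
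$$
a^\kappa\left\lfloor\frac{n-2}{3\kappa+3}\right\rfloor^{\kappa+1}.
$$
*Consequently, there are positive constants $C_1,C_2$, depending only on $k$, such that*
$$
C_1\,n^{\min(k,d)+1}d^k\le E(n,d,k)\le C_2\,n^{\min(k,d)+1}d^k .
$$
*Moreover, if $d\ge n$, then*
$$
(d-n+3)\binom{n-3}{2}\le E(n,d,1)\le(d-1)\binom{n+2}{2}+2n+3 .
$$

The last inequalities give $E(n,d,1)\sim n^2d/2$ as $n\to\infty$ and $d/n\to\infty$. In this range, even the leading constant in Theorem 5(a) is optimal.

**Theorem 9** (Observable models).

*(a) For $d\ge2$ and $n\ge8$, the class $\mathcal P(n,d,1)$ contains an observable model with exactly one first integral and with threshold $(d-1)\lfloor n/4\rfloor^2$.*

*(b) For $k\ge1$ and $d\ge n\ge2(k^2+k+4)$, the class $\mathcal P(n,d,k)$ contains an observable model with exactly $k$ first integrals and with threshold*
$$
\left\lfloor\frac d{2k}\right\rfloor^k\left\lfloor\frac n{k^2+k+4}\right\rfloor^{k+1}.
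$$

## 5. Examples

Throughout, $a\ge1$ and $b\ge2$ are integers, and the symbols $\mu$ with different subscripts are independent parameters. The *size* of a model is its number of states and inputs. Its *degree* is the total degree of $\bar f,\bar g$ in these variables.

### 5.1. A network with one conserved species

Fix positive numbers $\lambda_0,\dots,\lambda_{b-1}$ that are linearly independent over $\mathbb Q$. Consider
$$
\begin{cases}
c'=0,\\
s_i'=\lambda_is_i, & 0\le i<b,\\
q_i'=u_i, & 1\le i<b,\\
v_l'=c^av_{l+1}+\sum_{i=0}^{b-1}\sum_{\alpha=0}^{a-1}\mu_{i,al+\alpha}\,c^\alpha s_i, & 0\le l<b,\\
v_b'=\sum_{i=1}^{b-1}q_is_{i-1},
\end{cases}
\tag{1}
$$
with outputs $c$, all $s_i$, and $y=v_0+\sum_{i=1}^{b-1}q_is_i$. For $a=1$, the state equations are those of a mass-action network with at most two reactants per reaction and with inflows $u_i$.

**Example 10** (The smallest case). Let $a=1$ and $b=2$, and put $e_i=\lambda_i^2\mu_{i,0}+\lambda_i\mu_{i,1}c$. Up to terms computable from the input and from $s_1$,
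$$
y'''=(c^2q_1+e_0)s_0+(\lambda_1^3q_1+e_1)s_1 .
$$
Both coefficients can be recovered, but the initial value of $q_1$ is unknown. Eliminating $q_1$ leaves only $e_0-c^2e_1/\lambda_1^3$. This is an arbitrary cubic in $c$, so four experiments are needed.

**Proposition 11.** *Model (1) has size $4b$ and degree $a+1$. It is observable, has exactly one first integral, and has threshold $ab^2$.*

### 5.2. Attaining the leading constant

Let $m\ge2$, and write $v_m$ for the input $u$. Consider
$$
\begin{cases}
c'=0,\quad \tau'=1,\\
v_l'=c^av_{l+1}+\sum_{j=l+1}^{m-1}\sum_{\alpha=0}^{a-1}\mu_{j,l,\alpha}\,c^\alpha\tau^{j-l-1}, & 0\le l<m,
\end{cases}
\tag{2}
$$
with outputs $c$, $\tau$, and $y=-v_0+\sum_{l=0}^{m-1}\tau^{l+1}v_l/l!$.

**Proposition 12.** *Model (2) has size $m+3$, degree at most $a+m$, one visible first integral, and threshold $a\binom m2$.*

### 5.3. Several first integrals in low degree

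Let $k\ge1$ and $M=2kb$. Define polynomials in $\partial$ by
$$
P_l=\prod_{i=0}^{l-1}(\partial-M-i),\qquad A_1=P_b\prod_{i=0}^{b-2}(\partial-i),\qquad A_2=\prod_{i=b}^{M+b-1}(\partial-i).
$$
Consider
$$
\begin{cases}
c_1'=\dots=c_k'=0,\quad s'=s,\\
w_i'=bw_i+(i-b)sw_{i-1}, & 1\le i<b,\\
z_{j,i}'=(b+i-1)(z_{j,i}-c_j^az_{j,i-1}), & 2\le j\le k,\ 1\le i<b,\\
A_1p=u_1,\quad A_2r=u_2,\\
v_l'=(M+l)v_l+c_1^av_{l+1}+\Phi_l, & 0\le l<b,
\end{cases}
\tag{3}
$$
with outputs $\bar c$, $s$, and $y=v_0-sp+r$. The derivatives of $p$ of order less than $2b-1$ and those of $r$ of order less than $M$ are states. We use the abbreviations $w_0=z_{j,0}=1$, $v_b=P_bp$, and
$$
\Phi_l=\sum_{\bar\imath,\alpha}\mu_{l,\bar\imath,\alpha}\,\bar c^{\,\alpha}\,w_{i_1}z_{2,i_2}\cdots z_{k,i_k},
$$
where $\bar\imath\in\{0,\dots,b-1\}^k$ and $\alpha\in\{0,\dots,a-1\}^k$. Since $b<2b-1$, the element $v_b$ is a linear combination of states.

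**Proposition 13.** *Model (3) has size $3(k+1)b+2$, degree at most $\max(a+1,ka)$, exactly $k$ visible first integrals, and threshold $a^kb^{k+1}$.*

### 5.4. Observable models with several first integrals

Let $k\ge1$ and $m=k(b-1)$. Keep the equations for $s_i$, $q_i$ and $v_b$ from (1), and replace the others by
$$
\begin{cases}
c_j'=0,\quad x_{j,0}'=c_j^a+x_{j,1}, & 1\le j\le k,\\
x_{j,i}'=x_{j,i+1}, & 1\le j\le k,\ 1\le i\le m,\\
v_l'=c_1^av_{l+1}, & 0\le l<b,\\
r_l'=r_{l+1}+\Psi_{m-l}, & 1\le l\le m.
\end{cases}
\tag{4}
$$
Here the $x_{j,m+1}$ are $k$ new inputs and $r_{m+1}=v_0$. The outputs are $\bar c$, all $s_i$, all $x_{j,0}$, and $y=r_1+\Psi_m+\sum_{i=1}^{b-1}q_is_i$.

To define the $\Psi_l$, let $X$ be the $F$-linear derivation with $Xc_j=0$, $Xs_i=\lambda_is_i$ and $Xx_{j,i}=x_{j,i+1}$. Then
$$
\Psi_l=\sum_{i,\alpha,\beta}\mu_{i,a\beta+\alpha}\binom{|\beta|}{l}(-X)^{|\beta|-l}\Bigl(\bar c^{\,\alpha}s_i\prod_{j=1}^kx_{j,0}^{\beta_j}\Bigr).
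$$
The sum is over $0\le i<b$, $\alpha\in\{0,\dots,a-1\}^k$, and $\beta\in\{0,\dots,b-1\}^k$ with $|\beta|=\sum_j\beta_j\ge l$.

**Proposition 14.** *Model (4) has size at most $(k^2+k+4)b$ and degree at most $k(a+b)$. It is observable, has exactly $k$ first integrals, and has threshold $a^kb^{k+1}$.*

## Appendix A. Proofs of the main results

We will use the following fact. It is proved by induction, expanding the determinant along its last row.

**(I)** If rational functions $\beta_1(\bar t),\dots,\beta_\nu(\bar t)$ are linearly independent over their coefficient field, and $\bar t_1,\dots,\bar t_\nu$ are disjoint tuples of indeterminates, then $\det(\beta_\alpha(\bar t_i))\ne0$.

### A.1. The upper bound

Let $T\subset\Omega^\ell$ be the space of vectors $\delta\bar\mu$, where $\delta$ runs over the derivations of $\Omega$ that vanish on $L$. Since $\Omega$ is a rational function field, $v\in T$ if and only if there is a vector $\xi$ over $\Omega$ with
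$$
\nabla_{\bar\mu}y_i^{(j)}\cdot v+\nabla_{\bar x}y_i^{(j)}\cdot\xi=0\qquad\text{for all } i,j.
\tag{5}
$$

**Lemma 15.** *We have $\operatorname{Const}(K)\subset F(\bar x)$, and there is a matrix $R(\bar x)$ over $\operatorname{Const}(K)$ with kernel $T$. For every $N\ge1$, $\operatorname{defect}(\Sigma_N)$ is the dimension of the common kernel of $R(\bar x_1),\dots,R(\bar x_N)$, where $\bar x_i$ are the states of the $i$-th copy.*

*Proof.* If $u_i^{(j)}$ is the highest derivative of $u_i$ occurring in $w\in\Omega$, then $u_i^{(j+1)}$ occurs in $w'$. So constants do not involve the inputs.

In characteristic zero, derivations extend to field extensions. Hence $T$ is spanned by the space $T_K\subset K^\ell$ of vectors $\delta\bar\mu$ for derivations $\delta\colon K\to K$ vanishing on $L$. For such a $\delta$, the derivation $\partial\delta-\delta\partial$ also vanishes on $L$, and it sends $\bar\mu$ to $(\delta\bar\mu)'$. So $T_K$ is closed under differentiation.

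Take the basis of $T_K$ in reduced row echelon form. The derivative of a basis vector lies in $T_K$ and is zero in all pivot positions, so it is zero. Thus $T$ has a basis over $\operatorname{Const}(K)$, and $R$ exists.

Finally, $\operatorname{defect}(\Sigma_N)$ is the dimension of the analogue of $T$ for $\Sigma_N$. For $\Sigma_N$, system (5) splits into $N$ systems with a common $v$ and separate unknowns $\xi_i$. The $i$-th of these is solvable for $\xi_i$ exactly when $R(\bar x_i)v=0$. ∎

Choose integers $h_i\ge0$ such that $\mathcal B=\{y_i^{(j)}\mid j<h_i\}$ is a transcendence basis of $K$ over $F\langle\bar u\rangle$. For instance, $h_i$ can be the transcendence degree of $F\langle\bar u,y_1,\dots,y_i\rangle$ over $F\langle\bar u,y_1,\dots,y_{i-1}\rangle$. We have $\sum h_i\le n$.

By the Jacobian criterion, the $\bar x$-gradients of the elements of $\mathcal B$ are linearly independent, and for every output $y_e$ there are $p_{e,i,j}\in\Omega$ with
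$$
\nabla_{\bar x}y_e^{(h_e)}=\sum_{i}\sum_{j<h_i}p_{e,i,j}\nabla_{\bar x}y_i^{(j)} .
$$
We set
$$
\omega_e=\nabla_{\bar\mu}y_e^{(h_e)}-\sum_{i}\sum_{j<h_i}p_{e,i,j}\nabla_{\bar\mu}y_i^{(j)}\in\Omega^\ell .
\tag{6}
$$

**Lemma 16.** *Every $\omega_e$ lies in the row space of $R$ over $\Omega$. If $v\in F^\ell$ and $\omega_e\cdot v=0$ for all $e$, then $v\in T$.*

*Proof.* By (5), $\omega_e$ vanishes on $T$. This gives the first claim.

Let $v$ be as in the second claim. By the independence of the gradients, there is a derivation $\delta$ of $\Omega$ that vanishes on $\mathbb C\langle\bar u\rangle$ and on $\mathcal B$ and satisfies $\delta\bar\mu=v$. Then $\delta y_e^{(h_e)}=\omega_e\cdot v=0$ for all $e$.

It follows that $\partial\delta-\delta\partial$ vanishes on $\mathcal B$. It also vanishes on $\mathbb C\langle\bar u\rangle$, and on $\bar\mu$ because $v'=0$. So it vanishes on $K$, which is algebraic over the field these elements generate. By induction on $j$, we get $\delta y_e^{(j)}=0$ for all $e$ and $j$. Hence $v\in T$. ∎

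Now let $k=k(\Sigma)$. Let $Z$ be a matrix of new indeterminates with $k$ columns and one row for each state. For $w\in\Omega$ and a $k$-tuple $\bar t$ of further indeterminates, let $w[\bar t]\in\Omega(Z)(\bar t)$ be the result of substituting $\bar x+Z\bar t$ for $\bar x$. The map $w\mapsto w[\bar t]$ is a field embedding. Each $w[\bar t]$ is regular at $\bar t=0$, with value $w$.

**Proposition 17.** *Let $\nu\ge1$. Suppose that, for every $e$, the entries of $\omega_e[\bar t]$ span a space of dimension at most $\nu$ over $\Omega(Z)$. Then $N(\Sigma)\le\nu+1$.*

*Proof.* Let $T_0=T\cap F^\ell$. By Theorem 3, it suffices to prove that $\operatorname{defect}(\Sigma_N)=\dim_F T_0$ for all $N\ge\nu$. The inequality $\ge$ follows from Lemma 15.

Take disjoint tuples $\bar t_1,\dots,\bar t_N$, and let $W$ be the common kernel of $R[\bar t_1],\dots,R[\bar t_N]$. Specialization cannot increase rank, so $\operatorname{defect}(\Sigma_N)\le\dim W$. We will show that $W$ lies in the span of $T_0$.

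Let $C$ be the field generated by all $w[\bar t_i]$ with $w\in\operatorname{Const}(K)$ and $1\le i\le N$. We first check that $C$ and $\Omega$ are linearly disjoint over $F$. Let $\bar\psi$ be a transcendence basis of $\operatorname{Const}(K)$ over $F$. The Jacobian determinant of $\bar\psi[\bar t]$ with respect to $\bar t$ takes the value $\det(\nabla_{\bar x}\bar\psi\cdot Z)$ at $\bar t=0$. This value is nonzero because $\nabla_{\bar x}\bar\psi$ has rank $k$.

Hence the $kN$ entries of $\bar\psi[\bar t_1],\dots,\bar\psi[\bar t_N]$ are algebraically independent over $\Omega(Z)$. They form a transcendence basis of $C$ over $F$. Therefore $\bar x,\bar u,\bar u',\dots$ remain algebraically independent over $C$, which proves the linear disjointness.

The space $W$ has a basis in $C^\ell$. Let $v$ belong to this basis, and fix $e$. Choose, among the entries of $\omega_e[\bar t]$, a basis $\beta_1,\dots,\beta_{\nu'}$ of their span over $\Omega(Z)$, so $\nu'\le N$. Write
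$$
\omega_e[\bar t]=\sum_\alpha\beta_\alpha(\bar t)\,\eta_\alpha,\qquad \eta_\alpha\in\Omega(Z)^\ell .
$$
By Lemma 16, $\omega_e[\bar t_i]\cdot v=0$ for all $i\le N$. By (I), the matrix $(\beta_\alpha(\bar t_i))$ has rank $\nu'$, so $\eta_\alpha\cdot v=0$ for all $\alpha$. Therefore
$$
\omega_e\cdot v=\sum_\alpha\beta_\alpha(0)\,\eta_\alpha\cdot v=0 .
$$

Write $v=\sum_j\gamma_jv_j$ with $v_j\in F^\ell$ and with $\gamma_j\in C$ linearly independent over $F$. Linear disjointness gives $\omega_e\cdot v_j=0$ for all $e$ and $j$. By Lemma 16, every $v_j$ belongs to $T_0$. ∎

*Proof of Theorem 5.* The bounds do not decrease with $k$, so we may take $k=k(\Sigma)$. We estimate $\nu$ in Proposition 17.

(a) Differentiation raises the degree in $\bar x$ by at most $d-1$. So the entries of $(\nabla_{\bar\mu}y_i^{(j)})[\bar t]$ are polynomials in $\bar t$ of degree at most $D_j=d+j(d-1)$. A term of (6) with a derivative of order $j$ therefore contributes at most $\binom{D_j+k}{k}$ to the dimension, since its factor $p_{e,i,j}$ is the same for all $\ell$ entries.

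The orders occurring in (6) are $0,\dots,h_e$ for $y_e$ and $0,\dots,h_i-1$ for the other outputs. This list has at most $n+1$ members. When it is sorted and indexed from zero, its $j$-th member is at most $j$. So we can take $\nu=\sum_{j=0}^n\binom{D_j+k}{k}$.

(b) Let $Q$ be the common denominator. By induction, $Q^{2j+1}y_i^{(j)}$ is a polynomial in $\bar x$ of degree at most $(2j+1)d$. Hence the entries of $Q^{2j+2}\nabla_{\bar\mu}y_i^{(j)}$ are polynomials in $\bar x$ of degree at most $(2j+2)d$. The argument of (a) now applies with $D_j=(2j+2)d$.

(c) Formula (6) involves at most $n+1$ outputs. Their derivatives depend on $\bar\mu$ only through the coefficients $a_\alpha\in F$ of $\bar f$ and of these components of $\bar g$. There are at most $(2n+1)\binom{n+d}{d}$ such coefficients. By the chain rule, $\omega_e=\sum_\alpha w_\alpha\nabla_{\bar\mu}a_\alpha$ with $w_\alpha\in\Omega$. So the entries of $\omega_e[\bar t]$ lie in the span of the $w_\alpha[\bar t]$. ∎

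For Remark 6, take all $h_i=1$. Then $\omega_e=\nabla_{\bar\mu}f_e$, and we can take $\nu=\binom{d+k}{k}$.

### A.2. Three lemmas for the lower bounds

**Lemma 18.** *Let $\bar c$ be a tuple of states, and let $H=\sum_{\alpha=1}^\ell\mu_\alpha\varphi_\alpha$, where the $\varphi_\alpha\in\mathbb C(\bar c)$ are linearly independent over $\mathbb C$. Suppose that*
$$
\mathbb C(\bar c,H)\subset L\subset\mathbb C(\mathcal G,H)
$$
*for a family $\mathcal G\subset\Omega$ that contains $\bar c$ and is algebraically independent over $F$. Then $\Sigma$ has threshold $\ell$.*

*Proof.* Use the subscript $i$ for the $i$-th experiment. By (I), the $\ell\times\ell$ matrix $(\varphi_\alpha(\bar c_i))$, with rows indexed by $i$, is invertible. So all parameters belong to $L_\ell$.

Let $\eta$ be the vector of cofactors of the last row. The families $\bar\mu,\mathcal G_1,\dots,\mathcal G_{\ell-1}$ are jointly algebraically independent. So the field they generate has a $\mathbb C$-derivation $\delta$ that vanishes on all $\mathcal G_i$ and satisfies $\delta\bar\mu=\eta$. It kills $H_1,\dots,H_{\ell-1}$, and hence $L_{\ell-1}$.

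If $h\in F$ is algebraic over $L_{\ell-1}$, then $0=\delta h=\nabla h\cdot\eta$. So the matrix becomes singular when its last row is replaced by $\nabla h$. If $\nabla h\ne0$, column operations over $F$ turn that row into $(0,\dots,0,1)$. The complementary minor is then nonzero by (I), a contradiction. Thus $h\in\mathbb C$. ∎

**Lemma 19.** *Let $S\subset L$ be a differential field. Suppose that $L$ contains an element*
$$
Y=H\sigma+\sum_iB_ip_i,\qquad H\in\operatorname{Const}(\Omega),\quad \sigma\in S,\quad B_i\in S[\partial],\quad p_i\in\Omega .
$$
*Suppose that $A_ip_i\in L$ for nonzero operators $A_i\in S[\partial]$ whose kernels in $S$ have dimension $\operatorname{ord}A_i$ over $\operatorname{Const}(S)$. If $\sigma\notin V:=\sum_iB_i(\ker A_i)$, then $H\in L$.*

*Proof.* Let $\Lambda\in S[\partial]$ send $w$ to the Wronskian determinant of a basis of $V$ followed by $w$. Then $\Lambda V=0$ and $\Lambda\sigma\ne0$. The remainder of $\Lambda B_i$ under right division by $A_i$ kills $\ker A_i$ and has order less than $\operatorname{ord}A_i$, so it is zero. Thus $\Lambda B_i=\Lambda_iA_i$ with $\Lambda_i\in S[\partial]$, and
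$$
H=\Bigl(\Lambda Y-\sum_i\Lambda_i(A_ip_i)\Bigr)\Big/\Lambda\sigma\in L .\qquad∎
$$

The third lemma uses the idea of flat outputs [7].

**Lemma 20.** *Let $S$ be a differential field generated, as a field over $\mathbb C$, by some of the states. Let $\bar\pi$ be a tuple in $\Omega$ of the same length as $\bar u$, with $\bar u\subset S\langle\bar\pi\rangle$. Then these states and all derivatives of $\bar\pi$ form a family $\mathcal G$ that is algebraically independent over $F$. Moreover, $\operatorname{Const}(F(\mathcal G))=\operatorname{Const}(FS)$.*

*Proof.* The inputs are differentially independent over $FS$. Comparing differential transcendence degrees shows that $\bar\pi$ is too. As in Lemma 15, a constant cannot involve a derivative of $\bar\pi$. ∎

### A.3. The models

The sizes and degrees in Propositions 11–14 are read off from the equations. For (4), the size is $(k^2+k+4)b-(k-1)^2$. Also, $X$ does not raise the degree, so $\deg\Psi_l\le k(a-1)+k(b-1)+1$.

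*Proof of Propositions 11 and 14.* In (1), put $k=1$, $c_1=c$, $p=v_0$ and $J=b+1$. In (4), put $p=r_1+\Psi_m$ and $J=m+b+1$. Let $\rho=c_1^{ab}$. We claim that, in both cases,
$$
p^{(J)}=\rho\sum_{i=1}^{b-1}q_is_{i-1}+\sum_{i=0}^{b-1}e_is_i,\qquad
e_i=\sum_{\gamma\in\{0,\dots,ab-1\}^k}\epsilon_{i,\gamma}\,\mu_{i,\gamma}\,\bar c^{\,\gamma},
\tag{7}
$$
with nonzero numbers $\epsilon_{i,\gamma}$. For (1), repeated differentiation gives this with $\epsilon_{i,al+\alpha}=\lambda_i^{b-l}$.

For (4), work in the ring of polynomials over $F$ in $\bar c$, the $s_i$, and the $x_{j,i}$ with $i\ge0$, where $x_{j,i}$ for $i>m+1$ denotes a derivative of an input. On this ring,
$$
\partial-X=\sum_jc_j^a\frac{\partial}{\partial x_{j,0}} .
$$
This derivation commutes with $X$, and hence so does $\partial$. The binomial formula gives
$$
\sum_{l=0}^m\Psi_l^{(l)}
=\sum_{i,\alpha,\beta}\mu_{i,a\beta+\alpha}(\partial-X)^{|\beta|}\Bigl(\bar c^{\,\alpha}s_i\prod_jx_{j,0}^{\beta_j}\Bigr)
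=\sum_{i,\alpha,\beta}|\beta|!\,\mu_{i,a\beta+\alpha}\,\bar c^{\,a\beta+\alpha}s_i .
$$
Since $p^{(m)}=v_0+\sum_l\Psi_l^{(l)}$, we obtain (7) with $\epsilon_{i,a\beta+\alpha}=|\beta|!\,\lambda_i^{b+1}$.

Define $\theta_b=0$ and $\theta_i=(e_i-\rho\theta_{i+1})/\lambda_i^J\in F[\bar c]$ for $i=b-1,\dots,0$. Put
$$
H=\theta_0=\sum_{i=0}^{b-1}\frac{(-\rho)^ie_i}{(\lambda_0\cdots\lambda_i)^J},\qquad
\tilde q_i=q_i+\theta_i,\qquad \tilde p=p-\sum_{i=0}^{b-1}\theta_is_i .
$$
The coefficients of the $a^kb^{k+1}$ parameters in $H$ are nonzero multiples of distinct monomials in $\bar c$. By (7),
$$
\tilde q_i'=u_i,\qquad \tilde p^{(J)}=\rho\sum_{i=1}^{b-1}\tilde q_is_{i-1},\qquad y=\tilde p+\sum_{i=1}^{b-1}\tilde q_is_i+Hs_0 .
\tag{8}
$$

Let $S=\mathbb C(\bar c,s_0,\dots,s_{b-1})$. Apply Lemma 19 to $Y=y^{(J)}$ with $\sigma=\lambda_0^Js_0$, $p_i=\tilde q_i$, $A_i=\partial$ and $B_i=\rho s_{i-1}+\partial^J\circ s_i$. The elements
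$$
B_i(1)=\rho s_{i-1}+\lambda_i^Js_i,\qquad 1\le i<b,
$$
together with $s_0$, are linearly independent over $\mathbb C(\bar c)$ by triangularity. Hence $H\in L$.

Let $\bar\pi$ consist of $\tilde p,\tilde q_2,\dots,\tilde q_{b-1}$ and, for (4), all $x_{j,0}$. By (8), $S\langle\bar\pi\rangle$ contains $\tilde q_1$ and all inputs, and $L\subset S\langle\bar\pi\rangle(H)$. Lemmas 20 and 18 give the threshold.

The state equations express all states through $\bar\pi$ and its derivatives over $FS$, so $\Omega=FS\langle\bar\pi\rangle$. Since the $\lambda_i$ are independent over $\mathbb Q$, Lemma 20 gives $\operatorname{Const}(\Omega)=\operatorname{Const}(FS)=F(\bar c)$.

Finally, $\sum_iB_i(1)\tilde q_i\in L$, because $Y$, $H$ and all $\tilde q_i'$ lie in $L$. Differentiating this sum and inverting the Wronskian of the $B_i(1)$ shows that all $\tilde q_i$ lie in $L$. By (8), $\tilde p\in L$. Hence $K=\Omega$. ∎

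*Proof of Proposition 12.* Put $g=c^a$ and $S=\mathbb C(c,\tau)$. With zero input, a single forcing term $\tau^{j-l-1}$ in the equation for $v_l$ has the particular solution
$$
v_i=\frac{(j-l-1)!}{(j-i)!}\,g^{l-i}\tau^{j-i}\quad(i\le l),\qquad v_i=0\quad(i>l).
$$
Its contribution to $y$ is
$$
\frac{(j-l-1)!}{j!}\,g^l\Bigl(\tau^{j+1}\sum_{i=0}^{l}\binom ji g^{-i}-\tau^j\Bigr).
\tag{9}
$$
Subtract these solutions, with weights $\mu_{j,l,\alpha}c^\alpha$, from the states. What remains of $v_i$ is $g^{-i}p^{(i)}$ for some $p\in\Omega$ with $p^{(m)}=g^mu$. It contributes $Bp$ to $y$, where
$$
B=-1+\sum_{i=0}^{m-1}\frac{\tau^{i+1}}{i!\,g^i}\partial^i,\qquad B\tau^j=(1+g^{-1})^j\tau^{j+1}-\tau^j\quad(0\le j<m).
$$

So $V=B(\ker\partial^m)$ is a complement to the span of $\tau^m$ in the polynomials in $\tau$ of degree at most $m$. Modulo $V$, expression (9) is a nonzero rational multiple of
$$
\Bigl(\sum_{i=l+1}^{j}\binom ji g^{l-i}\Bigr)(1+g^{-1})^{(j+1)+\dots+(m-1)}\,\tau^m .
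$$
The coefficient of $\tau^m$ has degree $(j-l)+\sum_{i=j+1}^{m-1}i$ in $g^{-1}$. Since $1\le j-l\le j$, these degrees are distinct for distinct pairs $(j,l)$.

Adding to $p$ a suitable polynomial in $\tau$ over $F(c)$ of degree less than $m$, we obtain $\tilde p$ with
$$
\tilde p^{(m)}=g^mu,\qquad y=B\tilde p+H\tau^m .
$$
Here $H$ is a linear form in the $a\binom m2$ parameters. Its coefficients lie in $\mathbb C(c)$ and have distinct pole orders at $c=0$, so they are linearly independent.

Lemma 19 gives $H\in L$. Lemma 20 with $\bar\pi=(\tilde p)$ and Lemma 18 give the threshold. Since $K\subset FS\langle\tilde p\rangle$, we also get $\operatorname{Const}(K)=F(c)$. ∎

*Proof of Proposition 13.* Let $\mathcal C=\operatorname{Const}(\Omega)$. The element $s$ is transcendental over $\mathcal C$. Suppose that $\lambda$ is a positive integer and $w'=\lambda w+\sum_i\gamma_is^i$, with $\gamma_i\in\mathcal C$ and $\gamma_\lambda=0$. Then
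$$
w=\sum_{i\ne\lambda}\frac{\gamma_i}{i-\lambda}s^i+\gamma s^\lambda\qquad\text{for some }\gamma\in\mathcal C .
\tag{10}
$$
Applying (10) inductively shows that $w_i-s^i$ and $z_{j,i}-c_j^{ai}$ are $\mathcal C$-linear combinations of $s^b,\dots,s^{b+i-1}$. The forcing term never contains $s^\lambda$. Indeed, for $w_i$ we have $\lambda=b$, and the exponents are $i$ and $b+1,\dots,b+i-1$. For $z_{j,i}$ we have $\lambda=b+i-1$, and the exponents are $0$ and $b,\dots,b+i-2$.

Hence $\Phi_l\in\mathcal C[s]$ has degree less than $M$, and
$$
\Phi_l\equiv\sum_{\bar\imath,\alpha}\mu_{l,\bar\imath,\alpha}\,\bar c^{\,\alpha}s^{i_1}c_2^{ai_2}\cdots c_k^{ai_k}\pmod{s^b}.
$$

Put $\tilde v_l=v_l-c_1^{a(b-l)}P_lp$. Then $\tilde v_b=0$ and
$$
\tilde v_l'=(M+l)\tilde v_l+c_1^a\tilde v_{l+1}+\Phi_l .
$$
By (10) and descending induction, $\tilde v_l\in\mathcal C[s]$ has all its exponents in $[0,M)\cup[M+l,M+b)$. Write $\tilde v_0=U+U^+$, where $U$ collects the terms of degree less than $b$. Then $A_2U^+=0$, and (10) gives
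$$
U=\sum_{l,\bar\imath,\alpha}\frac{\mu_{l,\bar\imath,\alpha}}{P_{l+1}(i_1)}\,\bar c^{\,\alpha}c_1^{al}s^{i_1}c_2^{ai_2}\cdots c_k^{ai_k}.
$$

Let $\rho=c_1^{ab}$, and let $H$ be the value of $U$ at $s=\rho$. The coefficient of $\mu_{l,\bar\imath,\alpha}$ in $H$ is a nonzero multiple of
$$
c_1^{\alpha_1+al+abi_1}\prod_{j=2}^kc_j^{\alpha_j+ai_j}.
$$
These $a^kb^{k+1}$ monomials are distinct.

Write $U=H+(\rho-s)U^-$, where $U^-\in F[\bar c][s]$ has degree at most $b-2$ in $s$. Then $A_1U^-=0$. With $\tilde p=p+U^-$ and $\tilde r=r+U^+$, we obtain
$$
A_1\tilde p=u_1,\qquad A_2\tilde r=u_2,\qquad y=(\rho-s)\tilde p+\tilde r+H .
\tag{11}
$$

Let $S=\mathbb C(\bar c,s)$. The operators $A_1,A_2$ have simple roots, all nonnegative integers, so their kernels in $S$ are spanned by the corresponding powers of $s$. Consider the functional on $\mathbb C(\bar c)[s]$ that discards the terms of degree at least $b$ and then sets $s=\rho$. It vanishes on $(\rho-s)\ker A_1+\ker A_2$, but not on $1$. So Lemma 19 gives $H\in L$.

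Lemma 20 with $\bar\pi=(\tilde p,\tilde r)$ and Lemma 18 give the threshold. Since $K\subset FS\langle\tilde p,\tilde r\rangle$, we also get $\operatorname{Const}(K)=F(\bar c)$. ∎

### A.4. Completing the proofs

*Proof of Theorem 8.* Apply Proposition 13 with $\kappa$ in place of $k$ and with $b=\lfloor(n-2)/(3\kappa+3)\rfloor\ge2$. The model has size at most $n$ and degree at most $\max(a+1,\kappa a)\le d$. This proves the first claim.

We have $a\ge d/(2\kappa)$, and $d^{k-\kappa}\le k^k$ because $\kappa<k$ only when $d<k$. This gives $C_1$. The constant $C_2$ comes from Theorem 5(a) if $d\ge k$, and from Theorem 5(c) if $d<k$.

In the last claim, the upper bound is Theorem 5(a) for $k=1$. The lower bound is Proposition 12 with $m=n-3$ and $a=d-m$. ∎

*Proof of Theorem 9.* For (a), apply Proposition 11 with $a=d-1$ and $b=\lfloor n/4\rfloor$. For (b), apply Proposition 14 with $a=\lfloor d/(2k)\rfloor$ and $b=\lfloor n/(k^2+k+4)\rfloor$. Both $ka$ and $kb$ are then at most $d/2$. ∎

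## Appendix B. Mathematical discussion for Theorems 8 and 9

**Remark 21** (Inputs are not needed). The order $n^{\min(k,d)+1}d^k$ is also attained by models without inputs. In (3), turn $u_1,u_2$ into measured states satisfying $u_j'=\nu_ju_j(1-u_j)$, where $\nu_1=\sqrt2$ and $\nu_2=\sqrt3$. The size and the degree bound do not change. Equations (11) and the proof that $H\in L$ remain valid.

Let $\mathcal G$ consist of $\bar c,s,u_1,u_2$ and the derivatives of $\tilde p$ and $\tilde r$ of orders less than $\operatorname{ord}A_1$ and $\operatorname{ord}A_2$, respectively. It is part of a triangular change of the state coordinates, so it is algebraically independent over $F$. Lemma 18 gives the same threshold.

It remains to check that $\operatorname{Const}(F(\mathcal G))=F(\bar c)$. The elements $\zeta_j=u_j/(1-u_j)$ satisfy $\zeta_j'=\nu_j\zeta_j$, so the field $F_0=F(\bar c,s,\zeta_1,\zeta_2)$ has constants $F(\bar c)$. Over $F_0$, the field $F(\mathcal G)$ is generated by the algebraically independent elements
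$$
s^{-i}\,\frac{A_1}{\partial-i}\,\tilde p\qquad\text{and}\qquad s^{-i}\,\frac{A_2}{\partial-i}\,\tilde r ,
$$
where $i$ runs over the roots of $A_1$ and of $A_2$, respectively. Their derivatives are $s^{-i}u_1$ and $s^{-i}u_2$.

By the Ostrowski–Kolchin theorem [9], adjoining such primitives creates new constants only if some nontrivial constant linear combination of their derivatives is a derivative in $F_0$. Every such combination has a simple pole along $\zeta_1=-1$ or along $\zeta_2=-1$. A derivative in $F_0$ cannot have a simple pole there, because $\zeta_j'$ does not vanish along $\zeta_j=-1$. So there are no new constants.

**Remark 22** (What is left open). Model (3) has first integrals that are not visible, for example $(w_1-s)/s^b$. If all first integrals are counted, Theorem 5 still applies, and Theorem 9 shows that its order is optimal when $k=1$ or $d\ge n$. For this count, we have not determined the worst case when $k\ge2$ and $d$ is small compared with $n$.

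## References

1. A. Ovchinnikov, A. Pillay, G. Pogudin, T. Scanlon. Computing all identifiable functions of parameters for ODE models. *Systems & Control Letters* 157 (2021), 105030. arXiv:2004.07774.
2. A. Ovchinnikov, A. Pillay, G. Pogudin, T. Scanlon. Multi-experiment parameter identifiability of ODEs and model theory. *SIAM Journal on Applied Algebra and Geometry* 6 (2022), 339–367. arXiv:2011.10868.
3. A. Ovchinnikov, G. Pogudin, P. Thompson. Parameter identifiability and input-output equations. *Applicable Algebra in Engineering, Communication and Computing* 34 (2023), 165–182. arXiv:2007.14787.
4. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12 (2002), 553–583.
5. A. Reyes-Velazquez, S. Güttel, I. Larrosa, J. Latz. Data-driven discovery of chemical reaction networks. arXiv:2602.11849 (2026).
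6. A. Sedoglavic. A probabilistic algorithm to test local algebraic observability in polynomial time. *Journal of Symbolic Computation* 33 (2002), 735–755.
7. M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *International Journal of Control* 61 (1995), 1327–1361.
8. H. Hong, A. Ovchinnikov, G. Pogudin, C. Yap. Global identifiability of differential models. *Communications on Pure and Applied Mathematics* 73 (2020), 1831–1879.
9. E. R. Kolchin. Algebraic groups and algebraic dependence. *American Journal of Mathematics* 90 (1968), 1151–1164.

Statements in [1–3] are cited by their numbers in the arXiv versions.
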